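# Distributed Banach-Picard Iteration: Global Convergence and Acceleration by Step-Size Warm-Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *distributed Banach-Picard iteration* (DBPI) lets $N$ networked agents find an attracting fixed point of the average of their local maps. Its known guarantee is local and does not say how the step size or the region of convergence depend on the network. We prove that, for analytic maps, DBPI with a geometric warm-up of the step size converges on every connected network, from every common starting point that the centralized flow carries to an attractor. No convexity, gradient structure, or global Lipschitz bound is needed. If the degrees are bounded and each agent holds one independent sample, accuracy $\varepsilon$ takes $\gamma^{-1/2}\log(1/\varepsilon)$ rounds up to powers of $\log N$, where $\gamma$ is the spectral gap. This accelerated order is obtained with no added momentum and no inner gossip loop. Warm-up cannot be dropped in general: on expanders, a constant step as small as $N^{-a}$ can diverge from the fixed point itself, whereas warm-up permits a step of order $(\log N)^{-3/2}$. As applications, the accelerated distributed Sanger's algorithm converges from almost every starting point, and distributed EM for faulty sensors converges from a basin that does not shrink with $N$.

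**Index Terms.** Distributed computation, Banach-Picard iteration, EXTRA, global convergence, warm-up, distributed PCA, distributed EM.

## I. Introduction

Many estimators are fixed points of a map that averages contributions from individual observations. When the observations are spread over a network, one would like to compute such a fixed point by local exchanges, as reliably as a central processor would, and in about the time that information needs to cross the network. This paper shows that the distributed Banach-Picard iteration can do both.

### A. Problem Statement

Agent $n\in\{1,\dots,N\}$ holds a map $H_n$, defined on an open subset of $\mathbb R^d$. The agents seek an *attractor* of $H=\frac1N\sum_nH_n$, that is, a fixed point at which the Jacobian has spectral radius less than one. Andrade, Figueiredo, and Xavier proved that DBPI converges locally and linearly to any attractor if its step size is small enough [2]. In [1], they verified the attractor condition for Sanger's algorithm and for a variant of EM.

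Two questions remain: from where does DBPI converge, and how fast when the network is large? Both matter in the EM application of [1]. There, each agent has a single measurement, so no local map need be contractive, and the attractor is only shown to exist with probability tending to one as $N\to\infty$.

Our benchmark is the relaxed centralized iteration $x^{k+1}=x^k+\alpha F(x^k)$, where $F(x)=H(x)-x$. Its small-step limit is the *centralized flow*

$$\dot\varphi(\tau)=F(\varphi(\tau)),\qquad \varphi(0)=x^0. \tag{1}$$

### B. Contributions and Related Work

We prove the following.

1. With a warm-up of the step size, every agent follows (1) all the way to its attractor, on every connected network and with an explicit step size (Theorem 1).
2. With a constant step, the same holds under a stronger restriction (Theorem 2). In general, this restriction must be polynomial in $N$, even if the spectral gap is constant (Theorem 3).
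3. For sampled data, the step in Theorem 1 can be $\sqrt\gamma$ up to logarithmic factors (Theorem 4). On grids, the resulting number of rounds is the diameter, up to such factors. For arbitrary data, stability can require a step of order $\gamma$.

DBPI is EXTRA [3] with gradients replaced by fixed-point residuals. For strongly convex local costs, Li and Lin [6] bound the complexity of EXTRA by a term of order $1/\gamma$ and reach $1/\sqrt\gamma$ by adding an outer loop. The nonconvex analysis of Qin and Pu [7] assumes globally Lipschitz gradients and a step that shrinks with the gap. Hong et al. [8] showed that decentralized methods can diverge when gradients are only locally Lipschitz. Theorem 3 identifies a failure caused by the size of the network alone, with all local constants fixed.

The order $1/\sqrt\gamma$ is also attained, for arbitrary data, by methods with inner loops of accelerated gossip [9], [10]. Our point is that sampled data make such loops unnecessary, even for maps that are not gradients. Vogels, Hendrikx, and Jaggi [12] go beyond the spectral gap for decentralized stochastic gradient descent, but with convex local costs and without exact convergence. For PCA, global guarantees exist for tracking-based algorithms [10], [11]. To our knowledge, only the local guarantee of [1] was available for the algorithm of [4].

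The proofs borrow several ideas. The energy in Lemma 3 is the usual Lyapunov function of EXTRA [3], [6]. The construction of an exponentially accurate slow solution on shrinking complex strips follows Neishtadt [13], and ramping a coupling to reach such a solution is used in geophysical balance problems [14]. Lemma 1 is the Neumann bracketing argument from the theory of random Schrödinger operators [15]. What is new is their combination into estimates that hold at every node, uniformly over networks, for steps far larger than $\gamma$.

### C. Organization of the Paper

Section II reviews DBPI. Section III contains the deterministic results, and Section IV treats sampled data. Sections V and VI cover PCA and EM. The remaining proofs are in the appendices.

### D. Notation

The Euclidean norm on $\mathbb R^d$ or $\mathbb C^d$ is $|\cdot|$. For a stacked vector $z=(z_1,\dots,z_N)$, we write $\|z\|^2=\sum_n|z_n|^2$ and $\|z\|_\infty=\max_n|z_n|$. For matrices, $\|\cdot\|$ is the operator norm and $\dagger$ is the pseudo-inverse. Matrices of size $N\times N$ act blockwise on stacked vectors, and $\mathbf 1x=(x,\dots,x)$. The positive constants $c$ and $C$ may change from line to line. In Section III, they depend only on the parameters $\kappa$ and $\omega$ introduced below.

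## II. Review of the Distributed Banach-Picard Iteration

Let $W$ be a symmetric stochastic weight matrix with nonnegative entries, whose graph is connected, and let $N\ge2$. Put

$$L=\frac{I-W}{2},\qquad U=L^{1/2},$$

and let $\gamma$ be the smallest nonzero eigenvalue of $L$. We assume that $I-L\succeq\omega I$ for some $\omega>0$. For Metropolis weights on a graph of maximum degree $\Delta$, one may take $\omega=1/(\Delta+1)$.

Let $F_n(x)=H_n(x)-x$ and $R(z)=(F_1(z_1),\dots,F_N(z_N))$.

**Algorithm 1** (DBPI with step sizes $\alpha_k$).

1. Initialization: $z^0=\mathbf 1x^0$ and $z^1=Wz^0+\alpha_0R(z^0)$.
2. Update:
$$z^{k+2}=(I+W)z^{k+1}-\frac{I+W}{2}z^k+\alpha_{k+1}R(z^{k+1})-\alpha_kR(z^k).$$

Each iteration takes one round of communication, and constant steps give the algorithm of [1], [2]. Setting $y^0=0$, an equivalent form is

$$(I-L)(z^{k+1}-z^k)=\alpha_kR(z^k)-Uy^{k+1},\qquad y^{k+1}=y^k+Uz^{k+1}. \tag{2}$$

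We write $\tau_k=\sum_{j<k}\alpha_j$ for the elapsed flow time.

## III. Global Convergence

### A. Roadmap

The mode of DBPI associated with a small eigenvalue $\lambda$ of $L$ oscillates at frequency about $\sqrt\lambda$, while communication damps it only at rate about $\lambda$. Hence, when $\alpha\gg\gamma$, disagreement does not decay faster than the centralized dynamics, and the usual two-time-scale argument fails. The frequencies, however, remain separated as long as $\alpha\ll\sqrt\gamma$.

An abrupt start excites these oscillations, which can focus on a single node and push it out of the region where its map is well behaved. A smooth start barely excites them. To prove this, we construct an almost exact solution of (2) that is close to (1) at every node, and we use an energy estimate to show that the true iterates stay close to it.

### B. Assumptions

Let $J_n(\tau)$ be the Jacobian of $F_n$ at $\varphi(\tau)$, and let $J(\tau)=\frac1N\sum_nJ_n(\tau)$.

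**(A1)** The solution of (1) exists for all $\tau\ge0$. For some $\kappa\ge1$, it satisfies $|F(\varphi(\tau))|\le\kappa$ and $\frac1N\sum_n\|J_n(\tau)\|^2\le\kappa^2$ for all $\tau$, and

$$\langle v,J(\tau)v\rangle\le-|v|^2/\kappa\qquad\text{for all }\tau\ge\kappa,\ v\in\mathbb R^d.$$

**(A2)** For some $B\ge\kappa$, each $F_n$ extends holomorphically to the complex $1/B$-neighborhood of the curve $\varphi$. There, $F_n$ and its first two derivatives are bounded by $B$.

Under (A1), $|\dot\varphi(\tau)|\le Ce^{-\tau/\kappa}$. Thus $\varphi$ converges to a fixed point $\hat x$ of $H$, with $|\varphi(\tau)-\hat x|\le Ce^{-\tau/\kappa}$.

*Remark 1.* Suppose that the $H_n$ are real analytic and that (1) converges to a zero of $F$ whose Jacobian has only eigenvalues with negative real part. This includes every attractor of $H$. Then (A1) and (A2) hold for some $\kappa$ and $B$, in the Euclidean norm supplied by the Lyapunov equation. The agents need not know this norm, because Algorithm 1 commutes with linear changes of coordinates.

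Two numbers measure heterogeneity. Let $\Theta$ be the smallest number, not less than $B^2$, such that for all $\tau$ and $e$,

$$\begin{aligned}\sum_n\langle e_n,(J_n(\tau)-J(\tau))e_n\rangle&\le\frac{\|e\|^2}{4\kappa}+\Theta\|Ue\|^2,\\ \sum_n|J_n(\tau)e_n|^2&\le2\kappa^2\|e\|^2+\Theta\|Ue\|^2.\end{aligned}\tag{3}$$

Let $\Lambda$ be the larger of $\|U^\dagger R(\mathbf 1x^0)\|$ and the supremum of the norm of the derivative of $x\mapsto U^\dagger R(\mathbf 1x)$, over real $x$ within $1/B$ of $\varphi$. Clearly, $\Lambda\le B\sqrt{N/\gamma}$.

**Lemma 1.** *Partition the nodes into sets on each of which, for all $\tau$, the average of the $J_n(\tau)$ is within $1/(8\kappa)$ of $J(\tau)$ and the average of the $\|J_n(\tau)\|^2$ is at most $\kappa^2$. Let $\bar e$ be obtained by averaging $e$ over each set, and suppose that $\|e-\bar e\|^2\le P\|Ue\|^2$ for all $e$, with $P\ge1$. Then $\Theta\le CB^2P$. In particular, $\Theta\le CB^2/\gamma$ always holds.*

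*Proof.* Put $e'=e-\bar e$. The first sum in (3) is at most

$$\frac{\|e\|^2}{8\kappa}+4B\|e\|\|e'\|\le\frac{\|e\|^2}{4\kappa}+32\kappa B^2\|e'\|^2.$$

The second is at most $2\kappa^2\|e\|^2+2B^2\|e'\|^2$. For the last claim, use a single set and $P=1/\gamma$. ∎

### C. Convergence: Main Results

Put $\beta=1/(4\kappa B)$.

**Theorem 1** (Warm-up). *Assume (A1) and (A2). Let $\alpha>0$ and $\ell=\log(N/\alpha)$ satisfy*

$$\alpha\le c\min\Big\{\frac1\Theta,\ \frac{\sqrt\gamma}{(B\ell)^{3/2}}\Big\},\tag{4}$$

*and run Algorithm 1 with*

$$\alpha_k=\frac{\alpha}{1+e^{2\ell-\alpha k}}.\tag{5}$$

*Then, for all $k\ge0$,*

$$\|z^k-\mathbf 1\varphi(\tau_k)\|_\infty\le\beta,\qquad\|z^k-\mathbf 1\hat x\|\le e^{C\ell-c\alpha k}.$$

Thus $O(\alpha^{-1}\log(N/(\alpha\varepsilon)))$ rounds suffice for accuracy $\varepsilon$.

**Theorem 2** (Constant step). *Assume (A1) and (A2), and let*

$$\alpha_k\equiv\alpha\le c\min\Big\{\frac1\Theta,\ \sqrt\gamma,\ \frac1{B\Lambda}\Big\}.$$

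*Then $\|z^k-\mathbf 1\varphi(\tau_k)\|_\infty\le\beta$ and $\|z^k-\mathbf 1\hat x\|_\infty\le Ce^{-c\alpha k}$ for all $k\ge0$.*

The restriction involving $\Lambda$ may be polynomial in $N$. The next theorem, proved in Appendix A, shows that this cannot be avoided.

**Theorem 3** (Failure without warm-up). *Fix $\Delta\ge3$ and $g_0>0$. There are $a,\bar\alpha>0$ with the following property. Take any connected $\Delta$-regular graph with girth at least $g_0\log N$, with $N$ sufficiently large, and use Metropolis weights. For every $\alpha\in[N^{-a},\bar\alpha]$, there are smooth maps $H_n:\mathbb R\to\mathbb R$ such that:*

a) *(A1) and (A2) hold with $x^0=\hat x=0$, $\kappa=1$, and $B=2$, and $\Theta=4$;*

b) *Algorithm 1 with constant step $\alpha$ satisfies $\|z^k\|_\infty\to\infty$.*

*Remark 2.* The Ramanujan graphs of [16] have logarithmic girth and a gap bounded below. On them, Theorem 1 gives convergence for the very same maps with $\alpha$ of order $(\log N)^{-3/2}$.

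*Remark 3.* Some restriction such as $\alpha\le c/\Theta$ is also needed. Attach three paths of equal length to a central node. Let $F_n(x)=x$ on two of them and $F_n(x)=-3x$ elsewhere. Then $L$ has an antisymmetric eigenvector supported on the first two paths, with eigenvalue $\lambda\le C\gamma$. On this eigenvector, the characteristic roots of DBPI have product $1-\lambda+\alpha$. The fixed point is therefore unstable whenever $\alpha>C\gamma$.

### D. Two Stability Lemmas

The first lemma concerns the centralized dynamics.

**Lemma 2.** *Let $0<h_k\le c$, and let the times $s_k\ge0$ satisfy $h_k/2\le s_{k+1}-s_k\le2h_k$. Suppose that, in $\mathbb C^d$,*

$$\epsilon^{k+1}=(I+h_kA_k)\epsilon^k+h_k\eta^k,\qquad\|A_k-J(s_k)\|\le\frac1{2\kappa}.$$

*Then $|\epsilon^k|\le C\big(e^{-c(s_k-s_0)}|\epsilon^0|+\sup_{j<k}|\eta^j|\big)$.*

*Proof.* We always have $\|I+h_kA_k\|\le1+2\kappa h_k$. If $s_k\ge\kappa$, then (A1) gives

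$$\|I+h_kA_k\|^2\le1-h_k/\kappa+4\kappa^2h_k^2\le(1-h_k/(4\kappa))^2.$$

The product of these norms over the steps from $j$ to $k$ is thus at most $Ce^{-c(s_k-s_j)}$. Summing the forcing terms gives the claim. ∎

The second lemma concerns the network. A *reference* is a sequence $(u^k,v^k)$, with $v^k$ in the range of $U$, that satisfies the first equation of (2):

$$(I-L)(u^{k+1}-u^k)=\alpha_kR(u^k)-Uv^{k+1}.\tag{6}$$

Its *defect* is its error in the second equation, $\rho^k=v^{k+1}-v^k-Uu^{k+1}$. Let

$$D_k=\big(\|z^k-u^k\|^2+\|y^k-v^k\|^2\big)^{1/2}.$$

**Lemma 3.** *Let $\alpha_j\le\alpha\le\min\{c/\Theta,\sqrt\gamma\}$. Suppose that, for $k_0\le j<k$, both $z^j$ and $u^j$ are within $\beta$ of $\mathbf 1\varphi(\tau_j)$ in $\|\cdot\|_\infty$.*

a) *We have $D_k\le C\big(D_{k_0}+\sum_{j=k_0}^{k-1}\|\rho^j\|\big)$.*

b) *If also $\tau_{k_0}\ge\kappa$ and $\alpha_j\ge\alpha/2$ for $j\ge k_0$, then*

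$$D_k\le C\Big(e^{-c\alpha(k-k_0)}D_{k_0}+\sum_{j=k_0}^{k-1}e^{-c\alpha(k-j)}\|\rho^j\|\Big).$$

*Proof.* Fix a step $j$, and mark the values at step $j+1$ with a plus sign. Put

$$e=z^j-u^j,\qquad w=y^j-v^j-\rho^j,\qquad g=R(z^j)-R(u^j),$$

and let $w^+=y^{j+1}-v^{j+1}$ and $\delta=e^+-e$. By (2) and (6),

$$(I-L)\delta=\alpha_jg-Uw^+,\qquad w^+=w+Ue^+.\tag{7}$$

By (A2), $g_n=(J_n(\tau_j)+E_n)e_n$, with $\|E_n\|\le B\beta=1/(4\kappa)$. Hence (3) gives

$$\langle e,g\rangle\le m_j\|e\|^2+\Theta\|Ue\|^2,\qquad\|g\|^2\le5\kappa^2\|e\|^2+2\Theta\|Ue\|^2,\tag{8}$$

where $m_j=2\kappa$ if $\tau_j<\kappa$, and $m_j=-1/(2\kappa)$ otherwise.

Let $V(e,w)=\langle e,(I-L)e\rangle+\|w\|^2$. Expanding the squares and using (7),

$$V(e^+,w^+)-V(e,w)=2\alpha_j\langle e^+,g\rangle-\langle\delta,(I-L)\delta\rangle-\|Ue^+\|^2.$$

Now use

$$2\alpha_j\langle\delta,g\rangle\le\frac\omega2\|\delta\|^2+\frac{2\alpha_j^2}{\omega}\|g\|^2,\qquad\|Ue\|^2\le2\|Ue^+\|^2+2\|\delta\|^2.$$

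Since $\alpha\Theta\le c$, the terms containing $\Theta$ in (8) are absorbed, and

$$V(e^+,w^+)-V(e,w)\le\alpha_jm_j'\|e\|^2-c\big(\|\delta\|^2+\|Ue\|^2\big).\tag{9}$$

Here $m'_j=C$ if $\tau_j<\kappa$, and $m'_j=-c$ otherwise. The steps with $\tau_j<\kappa$ have total length at most $\kappa+1$. Part a) follows from the triangle inequality for the norm $V^{1/2}$.

For b), let $X(e,w)=\langle(I-L)e,U^\dagger w\rangle$. By (7) and $\alpha_j\|U^\dagger\|\le1$,

$$\begin{aligned}X(e^+,w^+)-X(e,w)&=\langle\alpha_jg-Uw^+,U^\dagger w^+\rangle+\langle(I-L)e,U^\dagger Ue^+\rangle\\&\le-\tfrac12\|w^+\|^2+\tfrac12\|g\|^2+\|e\|\|e^+\|.\end{aligned}$$

Also, $\alpha|X(e,w)|\le\|e\|\|w\|$. For a small constant $c_1$, the quadratic form $Q=V+c_1\alpha X$ is therefore equivalent to $\|e\|^2+\|w\|^2$. By (8) and (9),

$$Q(e^+,w^+)-Q(e,w)\le-c\big(\alpha\|e\|^2+\|\delta\|^2+\alpha\|w^+\|^2\big)\le-c\alpha\,Q(e^+,w^+).$$

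The triangle inequality for $Q^{1/2}$ gives b). ∎

### E. Proof of Theorem 2

Let $x^{k+1}=x^k+\alpha F(x^k)$. The sequence $\varphi(\alpha k)$ satisfies this recursion up to an error $O(\alpha^2)$ per step. By Lemma 2 and induction, $|x^k-\varphi(\alpha k)|\le C\alpha\le\beta/2$.

Applying Lemma 2 to $\epsilon^k=F(x^k)$ gives $|F(x^k)|\le Ce^{-c\alpha k}$. Thus $x^k$ converges at this rate to a zero of $F$ within $\beta$ of $\hat x$. That zero is $\hat x$, since $-F$ is strictly monotone on this ball.

Take the reference $u^k=\mathbf 1x^k$, $v^0=0$, and $v^{k+1}=\alpha U^\dagger R(\mathbf 1x^k)$. Then $D_0=0$, and

$$\|\rho^0\|\le\alpha\Lambda,\qquad\|\rho^k\|\le\alpha\Lambda|x^k-x^{k-1}|\le C\alpha^2\Lambda e^{-c\alpha k}\quad(k\ge1).$$

By Lemma 3a) and induction, $D_k\le C\alpha\Lambda\le\beta/2$ for all $k$, which proves the first claim. Lemma 3b), with $k_0=\lceil\kappa/\alpha\rceil$, gives $D_k\le Ce^{-c\alpha k}$ and hence the second. ∎

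### F. Proof of Theorem 1

Let $a(t)=1/(1+e^{-t})$ and $t_k=\alpha k-2\ell$, so that $\alpha_k=\alpha a(t_k)$. On $|\operatorname{Im}t|\le1$, we have $|a'/a|\le1$. Define

$$\tau(t)=\log(1+e^{\operatorname{Re}t}),\qquad\bar\varphi(t)=\varphi(\tau(t)).$$

On the real line, $\tau'=a$. Comparing a sum with an integral gives $|\tau_k-\tau(t_k)|\le2\alpha$.

For a holomorphic function $p$ on the strip $|\operatorname{Im}t|<s$, with values in $(\mathbb C^d)^N$, put

$$[p]_s=\sup_{|\operatorname{Im}t|<s}\frac{\|p(t)\|_\infty}{a(\operatorname{Re}t)}.$$

Let $r=c_2\beta$, where $c_2$ is a small constant. Call $p$ *admissible* on a strip of width $s\le r$ if $[p]_s\le r$, $\sum_np_n=0$, and $p$ is real on the real line. The function $p$ will describe the disagreement among the agents. We first find the corresponding network average.

**Lemma 4.** *For every admissible $p$, there is a holomorphic function $x_p$ on the same strip, real on the real line, such that*

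$$x_p(t+\alpha)=x_p(t)+\frac{\alpha a(t)}N\sum_nF_n\big(x_p(t)+p_n(t)\big).\tag{10}$$

*Moreover,*

$$|x_p-\bar\varphi|\le\beta/4,\qquad|x_p(t)-x^0|\le Ce^{\operatorname{Re}t},\qquad|x_p-x_{p'}|\le C[p-p']_s.$$

*Proof.* Let $x^{(j)}(t)$ be the result of $j$ steps of (10), starting from the value $x^0$ at $t-j\alpha$. We apply Lemma 2 along this horizontal line, with steps $\alpha a(\operatorname{Re}t)$ and times $\tau(t)$.

As long as the arguments of the $F_n$ are within $\beta$ of $\bar\varphi(t)$, the matrices in Lemma 2 are within $B\beta+Cr\le1/(2\kappa)$ of $J(\tau(t))$. This uses $a(t)/a(\operatorname{Re}t)=1+O(r)$. At such arguments, the averages of the norms of the Jacobians are at most $\kappa+1$.

The function $\bar\varphi$ satisfies (10) up to an error $\alpha a(\operatorname{Re}t)\,O(\alpha+r)$. The initial discrepancy is at most $\kappa e^{\operatorname{Re}t-j\alpha}$. By Lemma 2 and induction, for large $j$ all intermediate values stay within $\beta/4$ of $\bar\varphi$, provided that $c_2$ and the constant in (4) are small.

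Lemma 2 also gives $|x^{(j+1)}(t)-x^{(j)}(t)|\le C\alpha e^{\operatorname{Re}t-j\alpha}$. Hence $x^{(j)}$ converges locally uniformly to a holomorphic solution $x_p$ of (10). Summing the increments in (10) gives the second estimate. Replacing $p$ by $p'$ adds a forcing term of size at most $C[p-p']_s$ in Lemma 2, which gives the third. ∎

**Step 1: an almost exact slow solution.** Let $\nabla f(t)=f(t)-f(t-\alpha)$. For admissible $p$, define

$$G_p(t)=a(t)R\big(\mathbf 1x_p(t)+p(t)\big),$$

$$\mathcal Pp(t)=L^\dagger\big(\alpha\nabla G_p(t-\alpha)-(I-L)\nabla^2p(t)\big).\tag{11}$$

The function $\mathcal Pp$ is holomorphic, has zero network average, and is real on the real line. We estimate it using three facts.

First, $L^\dagger=\int_0^\infty(e^{-tL}-\frac1N\mathbf 1\mathbf 1^T)\,dt$, and each row of the integrand has $\ell^1$ norm at most $\min\{2,\sqrt Ne^{-\gamma t}\}$. Thus $\|L^\dagger z\|_\infty\le C(\ell/\gamma)\|z\|_\infty$. Also, $\|(I-L)z\|_\infty\le\|z\|_\infty$.

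Second, Cauchy's estimates give, for $0<h<s$,

$$[\nabla f]_{s-h}\le C\frac\alpha h[f]_s,\qquad[\nabla^2f]_{s-h}\le C\frac{\alpha^2}{h^2}[f]_s.$$

Third, (A2) and Lemma 4 give $[G_0]_r\le CB$ and $[G_p-G_{p'}]_s\le CB[p-p']_s$.

Choose $j_*=\lceil4\ell\rceil$ and $h=r/(2j_*+2)$. Together, the three facts yield

$$[\mathcal P0]_{r-h}\le q,\qquad[\mathcal Pp-\mathcal Pp']_{s-h}\le q\,[p-p']_s,$$

where, by (4),

$$q=C\frac{\alpha^2\ell}{\gamma}\Big(\frac Bh+\frac1{h^2}\Big)\le C\frac{\alpha^2B^2\ell^3}{\gamma}\le\frac r2\le\frac12.$$

Set $p^{(0)}=0$ and $p^{(j+1)}=\mathcal Pp^{(j)}$. By induction, for $j\le j_*$, the function $p^{(j)}$ is admissible on the strip of width $r-jh$, and

$$[p^{(j+1)}-p^{(j)}]_{r-(j+1)h}\le q^{j+1}.$$

From now on, $p=p^{(j_*)}$. On the real line,

$$\|\mathcal Pp(t)-p(t)\|_\infty\le2^{-4\ell}.\tag{12}$$

**Step 2: the iterates follow this solution.** For $k\ge-1$, define

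$$u^k=\mathbf 1x_p(t_k)+p(t_k),\qquad v^{k+1}=U^\dagger\big(\alpha_kR(u^k)-(I-L)(u^{k+1}-u^k)\big).$$

By (10), the vector in parentheses has zero network average, so (6) holds. By Lemma 4, $u^k$ is within $\beta/2$ of $\mathbf 1\varphi(\tau_k)$ for $k\ge0$. Since $U^\dagger$ annihilates consensus vectors, (11) and (12) give

$$\rho^k=U(\mathcal Pp-p)(t_{k+1}),\qquad\|\rho^k\|\le\sqrt N\,2^{-4\ell}.$$

Note that (4) implies $B\sqrt{N/\gamma}\le N/\alpha=e^\ell$. For $k\in\{-1,0\}$, we have $\alpha_k\le e^{-2\ell}$ and $\|u^k-\mathbf 1x^0\|_\infty\le Ce^{-2\ell}$. Therefore $D_0\le Ce^{-\ell}$.

Let $k_1=\lceil A\ell/\alpha\rceil$, where the constant $A\ge\kappa+3$ is fixed in Step 3. The defects up to time $k_1$ sum to at most $CA\ell e^\ell2^{-4\ell}\le CAe^{-\ell}$. By Lemma 3a) and induction,

$$D_k\le CAe^{-\ell}\le CA\alpha\le\beta/2\qquad(k\le k_1),\tag{13}$$

once the constant in (4) is small enough in terms of $A$. This proves the first claim of the theorem for $k\le k_1$.

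**Step 3: exact convergence.** Let $k_0=\lceil(\kappa+3)\ell/\alpha\rceil$. For $k\ge k_0$, we have $\tau_k\ge\kappa\ell\ge\kappa$ and $\alpha_k\ge\alpha/2$, and also

$$|\varphi(\tau_k)-\hat x|\le Ce^{-\ell}\le\beta/2.$$

Switch to the reference $\hat u^k=\mathbf 1\hat x$, $\hat v^k=\alpha_{k-1}U^\dagger R(\mathbf 1\hat x)$, and let $\hat D_k$ be the distance to it. Its defect has norm at most

$$(\alpha_k-\alpha_{k-1})e^\ell\le C\alpha e^{3\ell-\alpha k}.$$

By (13) and the definition of $v^k$, we have $\hat D_{k_0}\le Ce^\ell$. As long as the earlier iterates are within $\beta$ of the flow, Lemma 3b) therefore gives

$$\hat D_k\le e^{C\ell-c\alpha k},\tag{14}$$

with constants that do not depend on $A$.

Fix $A$ so that the right side of (14) is at most $e^{-\ell}\le\beta/2$ for $k\ge k_1$. Step 2 supplies the required proximity up to $k_1$. After $k_1$, (14) itself supplies it, by induction. Both claims follow for $k\ge k_0$. For $k<k_0$, the second claim follows from the first by enlarging $C$. ∎

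*Remark 4.* The logarithms in (4) need not affect the final rate. After $k=O(\ell/\alpha)$ rounds, $\hat D_k\le e^{-2\ell}$. The agents may then switch to the constant step $\alpha'=\min\{c/\Theta,\sqrt\gamma\}$, multiplying their local vectors $(Uy^k)_n$ by $\alpha'/\alpha_{k-1}$. The new state is within $Ce^{-\ell}$ of the equilibrium of (2) for the step $\alpha'$. By Lemma 3b) with zero defect, it converges at rate $e^{-c\alpha'}$ per round.

## IV. Sampled Data

Suppose now that $F_n=f(\cdot\,;\xi_n)$, where $\xi_1,\dots,\xi_N$ are independent samples from a fixed distribution. Let $F_\infty=\mathbb E f(\cdot\,;\xi)$ be the population field. We assume the following.

**(S1)** The flow of $F_\infty$ from $x^0$ converges to a zero $x^\star$ at which all eigenvalues of the Jacobian have negative real part.

**(S2)** The closure of this trajectory has a compact neighborhood $\mathcal X$ with the following property. Each $f(\cdot\,;\xi)$ extends holomorphically to the complex $1/b(\xi)$-neighborhood of $\mathcal X$, where it and its first two derivatives are bounded by $b(\xi)\ge1$. Moreover, $\mathbb P(b(\xi)>t)\le C\exp(-t^\eta)$ for some $\eta>0$.

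From here on, constants may depend on $f$, the distribution, $x^0$, and the maximum degree $\Delta$. They do not depend on $N$ or otherwise on the graph.

**Theorem 4.** *Assume (S1) and (S2), and use Metropolis weights on any connected graph of maximum degree at most $\Delta$. With probability tending to one as $N\to\infty$, uniformly over such graphs, (A1) and (A2) hold with a constant $\kappa$ and*

$$B,\ \Theta\le\log^CN,\qquad\Lambda\le\sqrt{\operatorname{tr}L^\dagger}\,\log^CN.$$

*Moreover, $\hat x-x^\star=O_P(N^{-1/2})$. Consequently, for a suitable constant $C'$, the following hold with probability tending to one.*

a) *With the warm-up (5) and $\alpha=\sqrt\gamma/\log^{C'}N$, every agent is within $\varepsilon$ of $\hat x$ after*

$$O\big(\gamma^{-1/2}\log^{C'}N\cdot\log(N/\varepsilon)\big)\tag{15}$$

*rounds.*

b) *With the constant step $\alpha=(\operatorname{tr}L^\dagger)^{-1/2}/\log^{C'}N$, the same accuracy is reached in $O(\alpha^{-1}\log(2/\varepsilon))$ rounds.*

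The proof is in Appendix B.

*Remark 5.* On grids of fixed dimension, $\gamma^{-1/2}$ has the order of the diameter. Since $\hat x$ generally depends on all the samples, no algorithm can compute it in fewer rounds than that order. On paths and square grids, $\operatorname{tr}L^\dagger\le C\gamma^{-1}\log N$. There, part b) shows that the original constant-step DBPI already attains the diameter, up to logarithmic factors.

## V. Distributed PCA

### A. Algorithm

Agent $n$ holds a positive semidefinite matrix $\Sigma_n$, and $\Sigma=\frac1N\sum_n\Sigma_n$. For $X\in\mathbb R^{d\times m}$, let

$$F_n(X)=\Sigma_nX-X\,\mathcal U(X^T\Sigma_nX),$$

where $\mathcal U$ extracts the upper triangular part, including the diagonal. With these maps and a constant step, Algorithm 1 is the *accelerated distributed Sanger's algorithm* (ADSA) of [4], as observed in [1].

Assume that the eigenvalues of $\Sigma$ satisfy $\lambda_1>\dots>\lambda_m>\lambda_{m+1}\ge\dots\ge\lambda_d>0$. Let the columns of $X^\star$ be unit eigenvectors for $\lambda_1,\dots,\lambda_m$. Lemmas 2 and 3 of [1] state that, for every choice of column signs, the Jacobian of $F$ at $X^\star$ has only real negative eigenvalues.

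### B. Convergence

Call $X^0$ *generic* for $\Sigma$ if all leading principal minors of $(X^\star)^TX^0$ are nonzero. Almost every matrix is generic. The convergence of Sanger's flow goes back to [17], and Appendix C proves the precise form that we need.

**Lemma 5.** *From every generic $X^0$, the flow (1) converges to $X^\star$, up to column signs.*

**Corollary 1.**

a) *For any such $\Sigma_1,\dots,\Sigma_N$, any network as in Section II, and any generic $X^0$, ADSA converges linearly to $X^\star$, up to column signs, for all sufficiently small steps.*

b) *Let $\Sigma_n=\xi_n\xi_n^T$, with independent copies of a sub-Gaussian vector whose second-moment matrix satisfies the eigenvalue assumption. Let $X^0$ be generic for that matrix. On networks of bounded degree, with probability tending to one, ADSA with warm-up computes the top $m$ eigenvectors of the sample matrix $\Sigma$ in the number of rounds (15).*

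*Proof.* The maps are polynomial, so a) follows from Lemma 5, Remark 1, and Theorem 2. For b), Lemma 5 gives (S1), and (S2) holds with $b(\xi)=C(1+|\xi|^2)$. With probability tending to one, Lemma 5 also applies to the sample matrix and identifies $\hat x$. Now apply Theorem 4. ∎

## VI. Parameter Estimation with Noisy Measurements

In the faulty-sensor model of [5], as formulated in [1], agent $n$ observes $\xi_n=(Y_n,h_n)$, where

$$Y_n=Z_nh_n^T\mu^\star+\sigma^\star\zeta_n.$$

Here $h_n$ and $\zeta_n$ are standard Gaussian, $Z_n$ is Bernoulli with parameter $p^\star\in(0,1)$, and all these variables are independent. For $\theta=(\mu,p,\sigma^2)$, the posterior probability that the sensor works is

$$\pi=a\Big(\log\frac p{1-p}+\frac{2Yh^T\mu-(h^T\mu)^2}{2\sigma^2}\Big),\tag{16}$$

with $a$ the logistic function. The local maps of [1] are $H_n(x)=G(g_1(x);\xi_n)$, where

$$G(\theta;\xi)=\big(\pi hh^T,\ \pi Yh,\ \pi,\ \pi(Y-h^T\mu)^2+(1-\pi)Y^2\big),$$

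$$g_1(\Gamma,\psi,p,\sigma^2)=(\Gamma^{-1}\psi,\ p,\ \sigma^2).$$

Their domain is given by $\det\Gamma\ne0$, $0<p<1$, and $\sigma^2>0$. If $\hat x$ is a fixed point of $H$, then $g_1(\hat x)$ solves the likelihood equations.

Assume, as in [1], that the Fisher information at $\theta^\star$ is nonsingular. Lemma 4 of [1] states that $\theta^\star$ is then an attractor of $g_1\circ\mathbb EG$. By the chain rule, $x^\star=\mathbb EG(\theta^\star;\xi)$ is an attractor of $\mathbb EG\circ g_1$. Its basin $\mathcal B$ under the population flow is an open set that does not depend on $N$.

**Corollary 2.** *Fix $x^0\in\mathcal B$. On networks of bounded degree, with probability tending to one, Algorithm 1 with warm-up keeps all iterates in the domain. The estimates $g_1(z_n^k)$ converge to a common root $\hat\theta=\theta^\star+O_P(N^{-1/2})$ of the likelihood equations, and reach accuracy $\varepsilon$ in the number of rounds (15).*

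*Proof.* Assumption (S1) holds by the choice of $x^0$. Let $\mathcal X$ be a compact neighborhood of the closed trajectory inside the domain, and put $M=1+Y^2+|h|^2$. Within complex distance $c/M$ of $\mathcal X$, the argument of $a$ in (16) has imaginary part at most $\pi/2$ in absolute value, so the posterior probability is holomorphic and bounded by one in modulus. Hence $G\circ g_1$ is holomorphic and bounded by $CM$ there. Cauchy's estimates give (S2) with $b=CM^3$. Now apply Theorem 4. ∎

## VII. Conclusion

With a warm-up of its step size, DBPI inherits the whole basin of attraction of the centralized flow. For sampled data, it also attains the square-root dependence on the spectral gap, with one communication per iteration. Without warm-up, local stability and a constant gap do not prevent divergence on large networks.

The results require analytic maps, a common starting point, and a lower bound on the gap for tuning. The constants depend on the centralized trajectory through $\kappa$, and we have not determined the basin $\mathcal B$ for EM. Theorem 3 uses adversarial data; whether sampled data can also make warm-up necessary remains open.

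## Appendix A: Proof of Theorem 3

First take $F_n(x)=-x+b_n$, with $|b_n|\le1$ and $\sum_nb_n=0$. Then $z^k=\alpha\Psi_k(W)b$, where $\Psi_0=0$, $\Psi_1=1$, and

$$\Psi_{k+2}(w)=(1+w-\alpha)\Psi_{k+1}(w)-\Big(\frac{1+w}2-\alpha\Big)\Psi_k(w).$$

Thus $\Psi_k$ has degree $k-1$, and $\Psi_k(w)=(\zeta_+^k-\zeta_-^k)/(\zeta_+-\zeta_-)$. Writing $w=1-\epsilon$, the characteristic roots are $\zeta_\pm=1+s_\pm$, where

$$s^2+(\epsilon+\alpha)s+\epsilon/2=0.$$

On the infinite $\Delta$-regular tree, assign integer heights so that each node has one neighbor one level below and $\Delta-1$ neighbors one level above. The function $\chi(n)=e^{i\vartheta\,\mathrm{height}(n)}$ has modulus one and is an eigenfunction of the Metropolis matrix, with

$$w=\frac{1+(\Delta-1)e^{i\vartheta}+e^{-i\vartheta}}{\Delta+1},\qquad\epsilon=-i\vartheta\frac{\Delta-2}{\Delta+1}+O(\vartheta^2).$$

At $\alpha=0$, we have $s_\pm=\pm\sqrt{-\epsilon/2}+O(\vartheta)$, whose real parts have opposite signs and order $\sqrt\vartheta$. Fix a small $\vartheta>0$. By continuity, there is $\bar\alpha\in(0,1)$ such that $|\zeta_+|\ge1+c$ and $|\zeta_-|\le1$ for all $\alpha\le\bar\alpha$. Hence $|\Psi_k(w)|\ge c(1+c)^k$ for $k\ge1$.

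For a small constant $g_1>0$ and $k=\lfloor g_1\log N\rfloor$, the ball of radius $k$ around a node $n$ of the given graph is a tree with at most $N/2$ nodes. On this ball, let $b$ be the real or the imaginary part of $\chi$. Outside it, choose values in $[-1,1]$ that make the sum zero. For one of the two choices,

$$|z^k_n|\ge\tfrac12\alpha|\Psi_k(w)|\ge c\,\alpha N^{2a},$$

for some $a>0$. This exceeds one if $\alpha\ge N^{-a}$ and $N$ is large.

Let $M_k=\|z^k\|_\infty$, and let $k'$ be the first time at which $M_{k'}>1$. Choose a smooth function $f$ such that

- $f(x)=-x$ for $|x|\le1$;
- $f(x)=20x/\alpha$ for $|x|\ge M_{k'}$;
- $|f(x)|\le20|x|/\alpha$ for all $x$.

The maps $F_n=f+b_n$ satisfy a) and produce the same iterates up to time $k'$. For $k\ge k'$, as long as $M_k\ge M_{k'}$, the update at a node where $M_k$ is attained gives

$$M_{k+1}\ge18M_k-M_{k-1}-\alpha\max_n|f(z_n^{k-1})|.$$

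At $k=k'$, each of the last two terms is at most one, so $M_{k'+1}\ge16M_{k'}$. Afterwards, their sum is at most $21M_{k-1}\le\frac{21}{16}M_k$. By induction, $M_{k+1}\ge16M_k$ for all $k\ge k'$. ∎

## Appendix B: Proof of Theorem 4

**The trajectory.** Choose a Euclidean norm and a closed ball around $x^\star$, inside the interior of $\mathcal X$, on which the Jacobian of $F_\infty$ has a uniformly negative definite symmetric part. The population trajectory enters the concentric ball of half the radius at some finite time.

By the uniform law of large numbers [18, Lemma 2.4], $F$ and its Jacobian converge uniformly on $\mathcal X$, in probability, to those of $F_\infty$. With probability tending to one, Gronwall's inequality therefore keeps $\varphi$ in a fixed compact subset of the interior of $\mathcal X$ until it enters the ball. The ball is then forward invariant, and $-F$ is strongly monotone on it.

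This gives (A1) with a constant $\kappa$, which we choose so that $\kappa^2\ge\mathbb Eb^2+1$. Strong monotonicity also gives $|\hat x-x^\star|\le C|F(x^\star)|=O_P(N^{-1/2})$.

**The bound on $B$.** With $B=(2\log N)^{1/\eta}$, we have $\max_nb(\xi_n)\le B$ with probability tending to one, which gives (A2). In the concentration estimates below, multiply each random variable by the indicator of $b(\xi_n)\le B$. This preserves independence and identical distribution, and changes the means by $o(1)$, uniformly on $\mathcal X$. Fix a $1/N$-net of $\mathcal X$, of size $O(N^d)$.

**The bound on $\Theta$.** Let $v=\lceil B^4\log^2N\rceil$. Root a spanning tree, and repeatedly remove a minimal descendant subtree with at least $v$ nodes. Merge any remainder with an adjacent piece. This partitions the graph into connected sets whose sizes lie between $v$ and $(\Delta+1)v$.

Any two nodes in one set are joined inside it by a path of length at most $(\Delta+1)v$, and every edge has weight at least $1/(\Delta+1)$. By the Cauchy-Schwarz inequality along these paths, $\|e-\bar e\|^2\le Cv^2\|Ue\|^2$.

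Apply Hoeffding's inequality to the averages, over one set, of $b(\xi_n)^2$ and of the entries of the Jacobians at one point of the net. Each average is within any fixed tolerance of its mean, except with probability $2e^{-c\log^2N}$. A union bound covers all sets and all points of the net, and moving off the net costs at most $B/N$. The hypotheses of Lemma 1 therefore hold, and $\Theta\le CB^2v^2$.

**The bound on $\Lambda$.** Let $X_n$ be either $F_n(x^0)$ or the Jacobian of $F_n$ at a point of the net, regarded as a vector. The operator $U^\dagger$ annihilates the common mean of the $X_n$, so

$$\mathbb E\|U^\dagger X\|^2\le CB^2\operatorname{tr}L^\dagger.$$

Changing one sample changes $\|U^\dagger X\|$ by at most $CB(L^\dagger_{nn})^{1/2}$. By the bounded-differences inequality,

$$\|U^\dagger X\|\le CB\log N\,\sqrt{\operatorname{tr}L^\dagger},$$

except with probability $e^{-c\log^2N}$. Take a union bound over the net. Moving off the net costs at most $CB/\sqrt{N\gamma}\le CB\sqrt{\operatorname{tr}L^\dagger}$.

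Finally, the path argument applied to the whole graph gives $\gamma\ge c/N^2$, so $\ell=O(\log N)$ in part a). Also, $\operatorname{tr}L^\dagger\ge1/\gamma$. Parts a) and b) now follow from Theorems 1 and 2. ∎

## Appendix C: Proof of Lemma 5

Use coordinates in which $\Sigma$ is diagonal, with standard basis $e_1,\dots,e_d$. The $j$th column of the flow satisfies

$$\dot x_j=M(\tau)x_j-(x_j^T\Sigma x_j)x_j,\qquad M(\tau)=\Big(I-\sum_{i<j}x_ix_i^T\Big)\Sigma.$$

Assume inductively that $x_i\to\pm e_i$ exponentially fast for $i<j$. Let $\dot w=M(\tau)w$, with $w(0)=x_j(0)$. Differentiation shows that

$$x_j(\tau)=w(\tau)\Big(1+2\int_0^\tau w^T\Sigma w\Big)^{-1/2},\tag{17}$$

so $x_j$ exists for all times.

The matrix $M(\tau)$ converges exponentially to $\operatorname{diag}(0,\dots,0,\lambda_j,\dots,\lambda_d)$, whose largest eigenvalue $\lambda_j$ is simple. By Gronwall's inequality, $e^{-\lambda_j\tau}w$ is bounded. Its $j$th coordinate then has an exponentially small derivative, and its other coordinates decay exponentially. Hence $e^{-\lambda_j\tau}w\to\nu e_j$ exponentially fast, for some scalar $\nu$.

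Let $D(\tau)$ be the determinant of the first $j$ rows of $[x_1,\dots,x_{j-1},w]$. The equations of these columns are triangular, so Liouville's formula gives

$$\dot D=\Big(\sum_{i\le j}\lambda_i-\sum_{i<j}x_i^T\Sigma x_i\Big)D.$$

The coefficient converges exponentially to $\lambda_j$, and $D(0)\ne0$ by genericity. Thus $e^{-\lambda_j\tau}D$ has a nonzero limit, which equals $\pm\nu$. Substituting into (17), $x_j\to\operatorname{sign}(\nu)e_j$ exponentially fast. This completes the induction. ∎

## References

[1] F. Andrade, M. Figueiredo, and J. Xavier, "Distributed Banach-Picard iteration: Application to distributed parameter estimation and PCA," arXiv:2106.10665, 2021.

[2] F. Andrade, M. Figueiredo, and J. Xavier, "Distributed Picard iteration," arXiv:2104.00131, 2021.

[3] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optim.*, vol. 25, pp. 944–966, 2015.

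[4] A. Gang, H. Raja, and W. U. Bajwa, "Fast and communication-efficient distributed PCA," in *Proc. ICASSP*, 2019, pp. 7450–7454.

[5] S. S. Pereira, R. López-Valcarce, and A. Pagès-Zamora, "Parameter estimation in wireless sensor networks with faulty transducers: A distributed EM approach," *Signal Process.*, vol. 144, pp. 226–237, 2018.

[6] H. Li and Z. Lin, "Revisiting EXTRA for smooth distributed optimization," arXiv:2002.10110, 2020.

[7] L. Qin and Y. Pu, "Convergence analysis of EXTRA in non-convex distributed optimization," arXiv:2503.11104, 2025.

[8] M. Hong, S. Zeng, J. Zhang, and H. Sun, "On the divergence of decentralized non-convex optimization," arXiv:2006.11662, 2020.

[9] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

[10] H. Ye and T. Zhang, "DeEPCA: Decentralized exact PCA with linear convergence rate," *J. Mach. Learn. Res.*, vol. 22, 2021.

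[11] A. Gang and W. U. Bajwa, "FAST-PCA: A fast and exact algorithm for distributed principal component analysis," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[12] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap (extended): The role of the topology in decentralized learning," arXiv:2301.02151, 2023.

[13] A. I. Neishtadt, "The separation of motions in systems with rapidly rotating phase," *J. Appl. Math. Mech.*, vol. 48, pp. 133–139, 1984.

[14] G. A. Gottwald, H. Mohamad, and M. Oliver, "Optimal balance via adiabatic invariance of approximate slow manifolds," *Multiscale Model. Simul.*, vol. 15, 2017.

[15] W. Kirsch, "An invitation to random Schrödinger operators," arXiv:0709.3707, 2007.

[16] A. Lubotzky, R. Phillips, and P. Sarnak, "Ramanujan graphs," *Combinatorica*, vol. 8, pp. 261–277, 1988.

[17] T. D. Sanger, "Optimal unsupervised learning in a single-layer linear feedforward neural network," *Neural Networks*, vol. 2, pp. 459–473, 1989.

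[18] W. K. Newey and D. McFadden, "Large sample estimation and hypothesis testing," in *Handbook of Econometrics*, vol. 4, 1994, pp. 2111–2245.
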